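# Certifying concave bumps in the plane: a sharp minimax exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence regions for curvature bumps are usually built for a smoothed density. We ask how curved a bump must be before a sample can certify that the density itself is concave somewhere in a given window. We consider bivariate densities in a known Hölder ball of order $s\ge2$, and bumps on which both Hessian eigenvalues are of order $-\rho$ throughout the window. The smallest certifiable $\rho$ is $n^{-3s/(6s+5)}$, up to powers of $\log n$. This is the usual nonparametric rate $n^{-s/(2s+d)}$ with $d$ replaced by $5/3$. For Laplacian bumps, the rate is $n^{-1/2}$. The lower bound removes every concave point with a randomly deformed network of thin ridges. The upper bound shows that any such network contains a straight piece or occupies a large area.

**Keywords:** bump hunting, concavity, minimax testing, one-sided inference, subaffine functions.

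## 1. Introduction

Let $f$ be a probability density function (pdf) on $\mathbb R^2$, with Hessian eigenvalues $\lambda_1[f]\ge\lambda_2[f]$. Chacón and Fernández Serrano [4] define its *concave bump* as $\{\lambda_1[f]\le0\}$ and its *Laplacian bump* as $\{\Delta f\le0\}$. They give confidence regions for both, with margins of order $n^{-1/2}$. These regions concern a smoothed pdf $f_h$ with a fixed bandwidth. How far can such inference be extended to $f$?

Consider a modest claim that an analyst might draw from a significant bump: *somewhere in this window, $f$ is concave*. Suppose the graph looks like a low dome. It could instead be a dome covered with thin ridges, arranged so that every point has a direction of upward curvature. Smoothing erases the ridges and restores the dome, so the claim is justified only if the sample rules them out. We determine when it can.

### 1.1. Goals

We seek the smallest curvature at which the claim can be made with error control over a known Hölder ball of order $s\ge2$. All results are bivariate.

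*Contributions.* We provide:

- A lower bound of order $n^{-3s/(6s+5)}$, up to logarithms, valid for every procedure.
- A test attaining this order, up to logarithms, when the Hessian eigenvalues are comparable across the window.
- Pdfs with no concave point in the window whose kernel estimates are nevertheless significantly concave on a fixed disc.

### 1.2. Related work

In 1980, Good and Gaskins identified bumps with concave stretches of a pdf [11]. In 1988, Donoho showed that inference about features such as the number of modes is inherently one-sided [5]. Multiscale statements about the shape of a univariate pdf were later obtained in [6, 17]. Eckle et al. treated monotonicity and modes in several dimensions [8].

In 2002, Godtliebsen et al. tested Hessian signs of a smoothed bivariate pdf [10], and Duong et al. gave a multivariate procedure in 2008 [7]. In 2016, Genovese et al. tested $\lambda_1[f_h]\ge0$ at candidate modes [9]. Together with [4], these are the closest works. We know of no earlier minimax rate for the existence of a concave point of $f$. Two upper bounds follow from standard theory. Uniform estimation of the Hessian gives $(\log n/n)^{(s-2)/(2s+2)}$. Uniform estimation of $f$, combined with the maximum principle, gives $(\log n/n)^{s/(2s+2)}$. Our rate is polynomially smaller than both.

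Several ideas come from elsewhere. Functions with $\lambda_1\ge0$ are the *subaffine* functions of Harvey and Lawson [12]. Lemma 1 adapts the slope counting behind the Alexandrov–Bakelman–Pucci estimate [3]. Quadratic tests and second-moment lower bounds are classical [13]. Scans over thin strips appear in [2], and lower bounds from random paths in [1]. Maio and Ntalampekos constructed packings by strictly convex sets with a one-dimensional residual set [14], and Lemma 2 is a quantitative relative of their result. The stability of convexity used in Lemma 3 is a form of Polyak's principle [15].

### 1.3. Outline

Section 2 defines the problem and the test. Section 3 states the bounds, and Section 4 applies them to smoothed bumps. Section 5 discusses limitations. Appendix A contains the proofs.

## 2. Methods

### 2.1. Certificates

Let $B(x,r)$ denote a closed disc, and put $B_r=B(0,r)$. The window is $B_1$. We write $|R|$ for the area of a set and $\operatorname{av}_Rg$ for the average of $g$ over it.

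Fix $s\ge2$ and $L>0$. For $f\in C^{\lfloor s\rfloor}$, let $\|f\|_s$ be the largest supremum norm of a partial derivative of order at most $\lfloor s\rfloor$. If $s$ is not an integer, the maximum also includes the $(s-\lfloor s\rfloor)$-Hölder constants of the highest derivatives. Let $\mathcal F$ be the class of pdfs with $\|f\|_s\le L$. We observe independent $X_1,\dots,X_n$ with pdf $f\in\mathcal F$.

Fix also $\Gamma\ge1$ and $\alpha\in(0,1/2)$, and define
$$
\begin{aligned}
\mathcal N&=\{f\in\mathcal F:\lambda_1[f]\ge0\text{ on }B_1\},\\
\mathcal A(\rho)&=\{f\in\mathcal F:-\Gamma\kappa\le\lambda_2[f]\le\lambda_1[f]\le-\kappa\text{ on }B_1,\text{ for some constant }\kappa\ge\rho\}.
\end{aligned}
$$
A *certificate* is a test whose rejection probability is at most $\alpha$ throughout $\mathcal N$. Let $\rho_n^*$ be the infimum of those $\rho$ for which some certificate has power at least $1-\alpha$ throughout $\mathcal A(\rho)$.

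### 2.2. Ridges

The following heuristic explains our choice of scales. A ridge of height $\rho$ needs width about $w=\rho^{1/s}$. A straight piece of length $t$ is visible to a scan when $n\rho^2tw\gg1$. Without such pieces, the ridges must meet about $t^{-2}$ squares of side $w$, by Lemma 1 below. A quadratic statistic then sees them when $\rho^2w^2t^{-2}\gg(nw)^{-1}$. The two conditions balance at $t=w^{2/3}$, where they read $n\rho^2w^{5/3}\gg1$.

Accordingly, set
$$
w=\Big(\frac{\log^{2/3}n}{n}\Big)^{3/(6s+5)},\qquad \bar\rho_n=w^s,\qquad t=(w^2\log n)^{1/3},\qquad h=w^{1/5},
$$
so that
$$
\frac{\log n}{ntw}=\frac{t^2}{nw^3}=\bar\rho_n^{\,2}.\tag{1}
$$

### 2.3. A plug-in certificate

Let $K$ be a smooth even pdf supported in $B_1$, and let $K_h=h^{-2}K(\cdot/h)$. Put $f_h=f*K_h$ and $g=f-f_h$, and let $\hat f_{n,h}$ be the kernel density estimator. The smoothed curvature and its estimator are
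$$
\kappa_h=-\max_{B_{1/2}}\lambda_1[f_h],\qquad \hat\kappa=-\max_{B_{1/2}}\lambda_1[\hat f_{n,h}].
$$

We measure the residual $g$ in two ways. A *pixel* is a closed square of the grid $w\mathbb Z^2$. Consider the functions that are polynomials of degree less than $s$ on each pixel meeting $B_{1/2}$ and vanish elsewhere. Let $(\phi_j)$ be an orthonormal basis of this space, and put $\Theta=\sum_j\langle g,\phi_j\rangle^2$.

Next, let $M=M(s)$ be the constant fixed after (S3), and let $t_0$ be the largest multiple of $2Mw$ not exceeding $t/2$. Let $\mathcal R$ consist of all rectangles, in any orientation, with centre in $B_{1/2}$, length $t_0$ and width $2w$ or $2Mw$. Define
$$
\Psi=\max\Big\{\frac tw\sqrt\Theta,\ \sup_{R\in\mathcal R}|\operatorname{av}_Rg|\Big\}.
$$

Writing $\phi^\circ=\phi-K_h*\phi$, we have $\langle g,\phi\rangle=\mathbb E\phi^\circ(X_1)$. We therefore use
$$
\hat\Theta=\frac1{n(n-1)}\sum_{i\ne i'}\sum_j\phi_j^\circ(X_i)\phi_j^\circ(X_{i'}),\qquad
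\hat\Psi=\max\Big\{\frac tw\sqrt{\hat\Theta_+},\ \max_R\Big|\frac1{n|R|}\sum_i\mathbf 1_R^\circ(X_i)\Big|\Big\}.
$$
The last maximum runs over the $R\in\mathcal R$ whose angle and centre coordinates are multiples of $1/n$. The test rejects $\mathcal N$ when
$$
\hat\kappa\ge D\bar\rho_n\qquad\text{and}\qquad\hat\Psi\le c_0\hat\kappa/2,\tag{2}
$$
for constants $c_0$ and $D$ given below. The first condition is a smoothed curvature test like those of [4]. The second transfers its conclusion to $f$.

## 3. Asymptotics

### 3.1. Upper bound

The geometric ingredient is a dichotomy for functions without concave points.

**Lemma 1.** *Let $g$ be a $C^2$ function with $g(z)=A>0$, and with $\lambda_1[g]>0$ and $g\le2A$ on $B(z,r)$. Let $w>0$ and $0<t\le r/50$. Then $V=B(z,r)\cap\{g\ge A/2\}$ has at least one of the following properties.*

*(a) It contains a path from some $x_0\in B(z,r/2)$ to $\partial B(x_0,t)$ that stays within $10w$ of a line through $x_0$.*

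*(b) It meets at least $r^2/(810t^2)$ pixels of side $w$.*

Each case makes one of the terms in $\Psi$ large.

**Proposition 1.** *There are $c_0,D_0>0$, depending only on $s$ and $L$, such that for large $n$ every $f\in\mathcal N$ with $\kappa_h\ge D_0\bar\rho_n$ satisfies $\Psi\ge c_0\kappa_h$.*

**Theorem 1.** *There is $D=D(s,L,K,\alpha)$ such that, for each fixed $\Gamma$ and all large $n$, the test (2) is a certificate with power at least $1-\alpha$ throughout $\mathcal A(2D\bar\rho_n)$.*

### 3.2. Lower bound

#### 3.2.1. Convex cells

The ridges will fill the gaps between convex cells. The cells need curved sides, so that they stay convex under random bending. They must also leave little area uncovered.

**Lemma 2.** *There is an absolute constant $a_0\ge1$ with the following property. For all small $\eta>0$, there is a locally finite $\mathbb Z^2$-periodic family of cells at mutual distances at least $\eta$. Each cell is a finite intersection of closed unit discs and has diameter at most one. With $\Lambda=\log^{a_0}(1/\eta)$, the uncovered set $S$ satisfies*
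$$
|S\cap B(y,r)|\le\Lambda\eta r\qquad(y\in\mathbb R^2,\ 0<r\le1).\tag{3}
$$

Choose a point $z_\Omega$ in each cell $\Omega$, periodically, and put $F(z)=\sum_\Omega|z-z_\Omega|^2\mathbf 1_\Omega(z)$. Let $T:\mathbb R^2\to\mathbb R^2$ be smooth, with
$$
\|\mathrm DT-I\|\le1/10,\qquad|\partial_e^2T|\le1/10\quad\text{for all unit vectors }e.\tag{4}
$$
Define
$$
b(y)=1+\eta|y|^2,\qquad G_T(y)=b(y)\mathbf 1_S(Ty)+2\eta F(Ty).
$$
Let $J$ be the smooth log-concave pdf proportional to $\exp\{-1/(1-16|y|^2)\}$ on $\{|y|<1/4\}$, and let $J_\eta=\eta^{-2}J(\cdot/\eta)$.

**Lemma 3.** *If (4) holds, then $\lambda_1[G_T*J_\eta]\ge2\eta$ everywhere.*

#### 3.2.2. Random deformation

Put $\ell_k=\eta^{1/2-2^{-k-1}}$, and let $k_*$ be the first index with $\ell_{k_*}\le2\sqrt\eta$. For small $\eta$,
$$
\ell_0=1,\qquad\ell_{k+1}^2=\ell_k\sqrt\eta,\qquad1\le k_*\le2^{k_*}\le2\Lambda.\tag{5}
$$
Fix a smooth $\beta$ that equals one on $[-1,1]^2$ and is supported in $[-2,2]^2$. Take independent variables $U_{k,i}$, uniform on $[0,1]^2$, and $V_i$, uniform on the unit disc. Identifying $\mathbb R^2$ with $\mathbb C$, define
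$$
Ty=y+\sum_{i\in\mathbb Z^2}\beta(\varepsilon y-i)\{U_{0,i}+V_i(\varepsilon y-i)\}
+\sum_{k=1}^{k_*}\frac{\varepsilon\ell_k^2}{k_*}\sum_{i\in\mathbb Z^2}\beta(y/\ell_k-i)U_{k,i}.\tag{6}
$$
The first and second derivatives of $Ty-y$ are $O(\varepsilon)$. Hence (4) always holds for a small absolute constant $\varepsilon\le1/2$.

For each $y$, some $U_{0,i}$ has coefficient one in (6), so $Ty$ is uniform modulo $\mathbb Z^2$. Let $\sigma=|S\cap[0,1]^2|\le\Lambda\eta$. Then
$$
H_T=G_T-\sigma b-2\eta\int_{[0,1]^2}F
$$
has mean zero at each point. For an absolute constant $C$, it also satisfies
$$
|H_T(y)|\le10\,\mathbf 1_S(Ty)+C\Lambda\eta\qquad(|y|\le3/\sqrt\eta).\tag{7}
$$

**Lemma 4.** *Let $\psi$ be a deterministic function supported in $B_{3/\sqrt\eta}$, with $|\psi|\le1$ and $\int_{B(y,r)}|\psi|\le\Lambda\eta r$ for all $y$ and all $r\le1$. For small $\eta$ and $0\le\theta\le\Lambda^{-6}\eta^{-3/2}$,*
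$$
\mathbb E\exp\Big(\theta\int H_T\psi\Big)\le\exp(C\Lambda^{-7}),
$$
*where $C$ is absolute.*

#### 3.2.3. Indistinguishability

The three lemmas yield the main result.

**Theorem 2.** *Let $a=6a_0+1$ and $\underline\rho_n=(n\log^an)^{-3s/(6s+5)}$. Let $f_n$ be any pdfs such that:*

- *$\|f_n\|_s\le L/2$;*
- *$f_n\ge m$ on $B_2$, for a constant $m>0$;*
- *$\lambda_2[f_n]\ge-\underline\rho_n$ on $B_1$.*

*For large $n$, there are priors $\Pi_n$ on $\{f\in\mathcal F:\lambda_1[f]>0\text{ on }B_1\}$ with*
$$
\Big\|P_{f_n}^{\otimes n}-\int P_f^{\otimes n}\,d\Pi_n(f)\Big\|_{\rm TV}\longrightarrow0.
$$
*In particular, every certificate has power at most $\alpha+o(1)$ at $f_n$.*

**Example.** Let $f_*$ be a smooth compactly supported pdf that is constant and positive on $B_2$. By dilating it, we can arrange $\|f_*\|_s<L/2$. Let $q$ be smooth and supported in $B_2$, with $\int q=0$ and $q(x)=-|x|^2/2$ on $B_1$. For large $n$, the dome
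$$
f_n=f_*+\underline\rho_nq\tag{8}
$$
belongs to $\mathcal A(\underline\rho_n)$ and satisfies the hypotheses of Theorem 2.

Combining this example with the two theorems gives the rate.

**Corollary 1.** *For fixed $s\ge2$, $L>0$, $\Gamma\ge1$ and $\alpha\in(0,1/2)$, and all large $n$,*
$$
\Big(\frac1{n\log^an}\Big)^{\frac{3s}{6s+5}}\le\rho_n^*\le2D\Big(\frac{\log^{2/3}n}{n}\Big)^{\frac{3s}{6s+5}}.
$$

## 4. Application

**Laplacian bumps.** Here the transfer from $f_h$ to $f$ is elementary. The bounded statistic $n^{-1}\sum_i\Delta K(X_i)$ has mean $\int K\Delta f$. This mean is nonnegative if $\Delta f\ge0$ on $B_1$, and at most $-2\rho$ on $\mathcal A(\rho)$. Hoeffding's inequality therefore gives a test at $\rho\asymp n^{-1/2}$. That order is optimal, since the $\chi^2$ divergence of $f_*+\rho q$ from $f_*$ is $O(\rho^2)$.

The table lists the exponents $\gamma$ in the required curvature $n^{-\gamma}$, ignoring logarithms.

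| Task | Exponent | $s=2$ | $s=4$ |
|---|---|---|---|
| Concave bump, by a Hessian band | $(s-2)/(2s+2)$ | $0$ | $1/5$ |
| Concave bump, by a density band | $s/(2s+2)$ | $1/3$ | $2/5$ |
| **Concave bump, minimax** | $3s/(6s+5)$ | $6/17$ | $12/29$ |
| Laplacian bump, minimax | $1/2$ | $1/2$ | $1/2$ |

**Concave bumps.** The lower confidence set of [4] has the form $\{\lambda_1[\hat f_{n,h}]\le-\zeta_n\}$, with $h$ fixed and $\zeta_n$ of order $n^{-1/2}$. Since $\underline\rho_n$ exceeds $n^{-1/2}$ by a power of $n$, the next result applies to any margin of that order.

**Corollary 2.** *Let $K$ be as in Section 2.3, and fix $h\le1/2$. There are pdfs $f_n'\in\mathcal F$ whose concave bumps do not meet $B_1$, and for which*
$$
P_{f_n'}\big(\lambda_1[\hat f_{n,h}]\le-\underline\rho_n/2\text{ throughout }B_{1/2}\big)\longrightarrow1.
$$

This is consistent with [4], whose coverage statements concern $f_h$. It shows that, uniformly over $\mathcal F$, a significant smoothed bump does not imply even one concave point of $f$ within reach of the kernel.

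## 5. Discussion

Laplacian and concave bumps have margins of the same order when the target is $f_h$. When the target is $f$, they differ by a power of $n$, and no refinement of the bootstrap can remove the difference.

A logarithmic gap remains in Corollary 1. Our test requires $s$ and $L$, and its constants are not tuned for practice. Its power is proved for a fixed eigenvalue ratio $\Gamma$, although its level and the lower bound need no such restriction. We do not determine the exponent in higher dimensions. Nor do we determine it for the Gaussian bumps of [4], because our ridged pdfs may have convex points.

# Supplementary material

## Appendix A. Proofs

The positive constants $c,C$ may change from line to line. They are absolute in the proofs of the lemmas. Elsewhere they may depend on $s$, $L$, $K$ and $m$.

### A.1. Upper bound

**Proof of Lemma 1.** The position of the grid plays no role, so we may rescale to $z=0$ and $r=A=1$. Put $v(x)=8|x|^2-g(x)$ and $\delta=9t^2$. For $p\in B_1$, put $v_p(x)=v(x)-p\cdot x$. Call $x\in B_1$ *$p$-minimal* if $v_p(x)\le\min_{B_1}v_p+\delta$. Since $v_p(0)=-1$, such a point satisfies
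$$
-1/32\le8|x|^2-|x|\le g(x)-1+\delta\le1+\delta .
$$
Hence $|x|\le1/2$ and $g(x)\ge0.96$.

*Paths.* Let $x_0\in B_{1/2}$ and $p\in B_1$. The function $u(x)=g(x)+(p-16x_0)\cdot(x-x_0)$ has no local maximum inside $B_1$, because $\lambda_1[u]>0$. So the component of $x_0$ in $B(x_0,t)\cap\{u>u(x_0)-t^2\}$ reaches $\partial B(x_0,t)$. This component is relatively open, and thus contains a path $\gamma(x_0,p)$ from $x_0$ to that circle. We have $v_p(x)-v_p(x_0)=8|x-x_0|^2-u(x)+u(x_0)$ and $|p-16x_0|\le9$. Therefore
$$
v_p\le v_p(x_0)+\delta\quad\text{and}\quad g\ge g(x_0)-10t\qquad\text{on }\gamma(x_0,p).\tag{S1}
$$

For a pixel $W$, let $P_W$ be the compact set of $p\in B_1$ for which $W$ contains a $p$-minimal point. If $x_0$ minimizes $v_p$, then all of $\gamma(x_0,p)$ is $p$-minimal. This path meets at least $t/(2w)$ pixels. Integrating over $p$ gives
$$
\sum_W|P_W|\ge\frac{\pi t}{2w}.
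$$

*Slopes at one pixel.* Suppose (a) fails and $P_W\ne\emptyset$. Let $P$ be the convex hull of $P_W$, with diameter $d$ and inradius $\varrho$. Fix $p_0\in P_W$ and a $p_0$-minimal $x_0\in W$. If $x_1\in W$ is $p_1$-minimal, then for every $x\in B_1$,
$$
v(x)\ge v(x_1)+p_1\cdot(x-x_1)-\delta,\qquad v(x_1)\ge v(x_0)+p_0\cdot(x_1-x_0)-\delta.
$$
Adding these and using $|x_1-x_0|\le2w$, we obtain
$$
v(x)\ge v(x_0)+p_1\cdot(x-x_0)-2\delta-2dw.
$$
This is affine in $p_1$, so it holds for all $p_1\in P$. With (S1), it gives
$$
(p_1-p)\cdot(x-x_0)\le3\delta+2dw\qquad\big(p,p_1\in P,\ x\in\gamma(x_0,p)\big).\tag{S2}
$$

Suppose $d\ge\delta/w$. Let $p$ be the midpoint of a diameter of $P$, with unit direction $e$. Taking both endpoints as $p_1$ gives $|e\cdot(x-x_0)|\le10w$ on the path. By (S1), the path also has $g\ge0.96-10t\ge1/2$. This is (a), which we excluded. Hence $d<\delta/w$.

Now take $p$ to be the centre of a largest disc in $P$. At the end of the path, (S2) gives $\varrho t\le5\delta$. The area of a planar convex set is at most its perimeter times its inradius, so
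$$
|P_W|\le\pi d\varrho\le405\pi t^3/w.
$$
At least $1/(810t^2)$ of the sets $P_W$ are therefore nonempty. Each corresponding pixel meets $V$. ∎

**Proof of Proposition 1.** We have $\|g\|_s\le2L$ and $\lambda_1[g]\ge\kappa_h$ on $B_{1/2}$. Let $W$ be a square of side $u\le1$, in any orientation. Let $\Pi_W$ be the $L^2(W)$ projection onto polynomials of degree less than $s$. Taylor's theorem and the equivalence of norms on these polynomials give $C_1=C_1(s)\ge1$ such that
$$
\sup_W|g|\le C_1\big(u^{-1}\|\Pi_Wg\|_2+Lu^s\big),\qquad
u\sup_W|\nabla g|\le C_1\big(\operatorname{av}_W|g|+Lu^s\big).\tag{S3}
$$
Set $M=220C_1$.

*Localization.* If $g\le-\kappa_h/512$ throughout $B_{1/8}$, then $\Theta\ge c\kappa_h^2$, and the claim follows from $t\ge w$. Otherwise, choose $x'\in B_{1/8}$ with $g(x')>-\kappa_h/512$. The function $g-\kappa_h|\cdot-x'|^2/4$ has no interior maximum in $B(x',1/8)$. So $g\ge\kappa_h/512$ at some point of $\partial B(x',1/8)\subset B_{1/4}$.

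Let $z$ maximize $g(x)(1/2-|x|)$ over $B_{1/2}$. Put $A=g(z)$ and $r=(1/2-|z|)/2$. Then
$$
Ar\ge\kappa_h/4096,\qquad A\ge\kappa_h/1024,\qquad g\le2A\text{ on }B(z,r)\subset B_{1/2}.
$$
For $D_0$ large enough, $A\ge L(2Mw)^s\ge4C_1Lw^s$.

*Large area.* By (S3), every pixel meeting $B(z,r)\cap\{g\ge A/2\}$ contributes at least $cA^2w^2$ to $\Theta$. If $r<50t$, the pixel containing $z$ already gives $\Theta\ge cA^2r^2w^2/t^2$. If $r\ge50t$, Lemma 1 applies, and case (b) gives the same bound. Either way, $\Psi\ge c\kappa_h$.

*Straight piece.* In case (a), the projection of the path onto its line covers a segment of length $t_0$ starting at $x_0$. Let $R\subset R'$ be the rectangles with this segment as axis and with widths $2w$ and $2Mw$. For large $n$, both lie in $B(z,r)$ and belong to $\mathcal R$.

Divide $R'$ into squares $W$ of side $2Mw$. Each $x\in R\cap W$ is within $11w$ of a path point with the same projection, and that point lies in $W$. By (S3),
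$$
g(x)\ge\frac A2-\frac1{40}\big(\operatorname{av}_W|g|+A\big).
$$
Since $g\le2A$ on $R'$, we have $|g|\le4A-g$ there. Averaging over $R$ gives
$$
\operatorname{av}_Rg\ge\frac{3A}8-\frac1{40}|\operatorname{av}_{R'}g|.
$$
Hence $\Psi\ge A/4\ge c\kappa_h$. ∎

**Proof of Theorem 1.** We first show that, for large $n$ and every $f\in\mathcal F$, with probability at least $1-\alpha$,
$$
|\hat\kappa-\kappa_h|\le\bar\rho_n,\qquad|\hat\Psi-\Psi|\le C_\alpha\bar\rho_n.\tag{S4}
$$

The second derivatives of $K_h$ are bounded by $Ch^{-4}$ and have Lipschitz constants at most $Ch^{-5}$. Hoeffding's inequality on a grid of mesh $1/n$ gives, with probability at least $1-1/n$,
$$
\max_{B_{1/2}}\|\mathrm D^2\hat f_{n,h}-\mathrm D^2f_h\|\le Ch^{-4}\sqrt{\log n/n}.\tag{S5}
$$
The square of the right-hand side is $C\bar\rho_n^{\,2}w^{1/15}\log^{1/3}n=o(\bar\rho_n^{\,2})$.

Each $\mathbf 1_R^\circ(X_i)/|R|$ is bounded by $1/|R|$ and has variance at most $4L/|R|$. Also $|R|\ge tw/2$. By Bernstein's inequality and (1), all $O(n^3)$ estimated averages have error at most $C\bar\rho_n$, with probability at least $1-1/n$. Since $g$ is Lipschitz, discretizing $\mathcal R$ changes the supremum by $O(1/n)$.

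The map $\phi\mapsto\phi^\circ$ has norm at most two on $L^2$, and there are $O(w^{-2})$ basis functions. So the kernel of $\hat\Theta$ has second moment $O(w^{-2})$. Its conditional mean given one argument has second moment at most $4L\Theta$. The variance formula for U-statistics yields
$$
\mathbb E\hat\Theta=\Theta,\qquad\operatorname{Var}\hat\Theta\le C\{\Theta/n+(nw)^{-2}\}.
$$
Apply Chebyshev's inequality, treating $\Theta\le(nw)^{-1}$ and $\Theta>(nw)^{-1}$ separately. With probability at least $1-\alpha/2$, we get $|\hat\Theta_+^{1/2}-\Theta^{1/2}|\le C_\alpha(nw)^{-1/2}$. By (1), this proves (S4).

Take $D=D_0+3+4C_\alpha/c_0$, and work on the event (S4). If $f\in\mathcal N$ and $\hat\kappa\ge D\bar\rho_n$, Proposition 1 gives
$$
\hat\Psi\ge c_0\hat\kappa-(c_0+C_\alpha)\bar\rho_n>c_0\hat\kappa/2.
$$
So the test does not reject.

Now let $f\in\mathcal A(2D\bar\rho_n)$, with curvature constant $\kappa$. Averaging Hessians gives $\kappa_h\ge\kappa$, and so $\hat\kappa\ge\kappa/2\ge D\bar\rho_n$. Since $K$ is even, $|g|\le\Gamma\kappa h^2$ on $B_{3/4}$. Hence $\Psi\le C\Gamma\kappa h^2t/w$, where $h^2t/w=w^{1/15}\log^{1/3}n\to0$. For large $n$, it follows that $\hat\Psi\le c_0\kappa/4\le c_0\hat\kappa/2$. So the test rejects. ∎

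### A.2. Lower bound

**Proof of Lemma 2.** Put $u_j=4^{-2^j}$, so that $u_{j+1}=u_j^2$. Let $j_*$ be the first index with $u_{j_*}^2\le\eta$. Then $\eta<u_{j_*}$ and $2^{j_*}\le\log(1/\eta)$. Let $\mathcal Q_j$ be the closed squares of the grid $u_j\mathbb Z^2$.

We use one geometric fact. Take a line through a point $o\in Q\in\mathcal Q_j$. Take a unit disc centred on the normal through $o$ and lying at distance $\eta'\in\{0,\eta\}$ from the line.

**(G)** *Every point of $Q$ on the disc's side of the line, and farther than $\eta+2u_j^2$ from the line, is interior to the disc.*

Indeed, write the point as $(x,\eta'+y)$ in tangential and normal coordinates at $o$. Then $x^2\le2u_j^2<y\le1$, so $x^2+(1-y)^2<1$. In particular, the part of the circle in $Q$ lies within $\eta+2u_j^2$ of the line.

*Construction.* We proceed in stages $j=0,\dots,j_*$, making the same choices in every square of $\mathcal Q_0$. Call $Q\in\mathcal Q_j$ *active* if the cells from earlier stages do not cover it. Each active $Q$ receives a list $\mathcal L(Q)$ of lines with marked points, repetitions allowed:

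- its four side lines, marked at the midpoints of the sides;
- for each disc created earlier in a square containing $Q$, and whose circle meets $Q$, the tangent at one point of $Q$, marked at that point.

Each entry *creates* two unit discs, one on either side of the line. They lie at distance $\eta$ from the line and are centred on the normal through its mark.

The lines divide the interior of $Q$ into open convex polygons. For each polygon $P$ disjoint from all earlier cells, select from every entry the created disc on the side of $P$. The intersection of these discs, if nonempty, is a new cell. It lies in $P$ at distance at least $\eta$ from $\partial P$. This gives the separation and diameter claims.

*Coverage.* After stage $j$, every point of an active $Q$ farther than $\eta+2u_j^2$ from all lines of $\mathcal L(Q)$ is covered. To see this, let $P$ be the polygon containing the point. If $P$ meets no earlier cell, apply (G) to the selected discs. Otherwise, $P$ meets an earlier cell $\Omega$, which was made in a square containing $Q$. Each disc defining $\Omega$ either contains $Q$ or has a tangent in $\mathcal L(Q)$. In the second case, $P$ lies on the disc's side of that tangent. So (G) places the point in $\Omega$.

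*Counting.* Let $N(Q)$ be the length of $\mathcal L(Q)$, or zero if $Q$ is inactive. Let $j<j_*$, and let $Q'\in\mathcal Q_{j+1}$ be active. Its parent $Q$ is then active too. Let $\nu$ count the entries of $\mathcal L(Q)$ within $3u_{j+1}$ of $Q'$. Since $\eta+2u_j^2\le3u_{j+1}$, coverage gives $\nu\ge1$.

A disc contributing to $\mathcal L(Q')$ either contributed an entry to $\mathcal L(Q)$ or was created by one. By (G), that entry is counted in $\nu$. Each entry accounts for at most three discs. Hence $N(Q')\le4+3\nu\le7\nu$.

Within a dyadic square of side $r\ge u_{j+1}$, a line passes within $3u_{j+1}$ of at most $Cr/u_{j+1}$ squares of $\mathcal Q_{j+1}$. By induction, there is an absolute $C_0$ such that
$$
\sum_{Q\in\mathcal Q_j,\ Q\subset W}N(Q)\le4C_0^{\,j}\,r/u_j\tag{S6}
$$
for all dyadic squares $W$ of side $r\in[u_j,1/4]$. In the step from $j$ to $j+1$, sum over the parents in $W$ if $r\ge u_j$. If $r<u_j$, use the bound $N(Q)\le4C_0^{\,j}$ for the single parent.

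Finally, in each $Q\in\mathcal Q_{j_*}$, the set $S$ lies within $3\eta$ of $N(Q)$ lines. Such a strip meets a square of side $r$ in area at most $9\eta r$. With (S6), this gives $|S\cap W|\le36C_0^{\,j_*}\eta r$ for every dyadic square $W$ of side $r\le1/4$. A disc of radius $r\le1$ is covered by boundedly many such squares of side at most $r$. Since $C_0^{\,j_*}$ is at most a fixed power of $\log(1/\eta)$, (3) follows. ∎

**Proof of Lemma 3.** By (4), $T$ is a diffeomorphism that multiplies distances by factors in $[0.9,1.1]$. Wherever $|Ty-z|\le3$, every unit vector $e$ satisfies
$$
\partial_e^2|Ty-z|^2=2|\partial_eT|^2+2(Ty-z)\cdot\partial_e^2T\ge1.62-0.6\ge1.\tag{S7}
$$
Take a segment with endpoints in $T^{-1}\Omega$. Its image stays within $1.1/0.9<2$ of $\Omega$. So (S7) applies along it, with $z$ the centre of any disc defining $\Omega$. Thus $T^{-1}\Omega$ is convex.

Taking $z=z_\Omega$ in (S7) shows that $b(y)-2\eta|Ty-z_\Omega|^2$ is concave on $T^{-1}\Omega$. It is also positive there. Its extension by zero, $E_\Omega$, is therefore log-concave, and
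$$
G_T*J_\eta=b+\text{constant}-\sum_\Omega E_\Omega*J_\eta.
$$
The convolution of two integrable log-concave functions is log-concave [16]. Hence each summand is smooth and log-concave. Their supports are separated, because $\eta/1.1>\eta/2$.

Where a summand $E$ is positive, choose a unit vector $e\perp\nabla E$. Then $\partial_e^2E=E\,\partial_e^2\log E\le0$, and so $\partial_e^2(G_T*J_\eta)\ge2\eta$. Outside all the supports, the Hessian is $2\eta I$. The remaining points are covered by continuity of $\lambda_1$. ∎

**Proof of Lemma 4.** Fix a square $Q$ of the grid $\mathbb Z^2$, and put
$$
Y_Q=\int_QH_T\psi,\qquad Z=\int_Q|\psi(y)|\mathbf 1_S(Ty)\,dy.
$$
Then $\mathbb EY_Q=0$, and (7) gives $|Y_Q|\le10Z+C\Lambda^2\eta^2$.

*Second moment.* For distinct $y,y'\in Q$, choose $i$ with $\beta(\varepsilon y-i)=\beta(\varepsilon y'-i)=1$. Condition on all variables except $U_{0,i}$ and $V_i$. The difference $Ty'-Ty$ is then uniform on a disc of radius $\varepsilon|y-y'|$. The class of $Ty$ modulo $\mathbb Z^2$ is uniform and independent of this difference. By periodicity and (3),
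$$
\mathbb P(Ty\in S,\ Ty'\in S)\le C\Lambda^2\eta^2/|y-y'|.
$$
Splitting into $B(y,\eta)$ and dyadic annuli gives $\int_Q|\psi(y')|\,|y-y'|^{-1}dy'\le C\Lambda\eta\log(1/\eta)$. Thus $\mathbb EZ^2\le C\Lambda^5\eta^4$, and
$$
\mathbb EY_Q^2\le C\Lambda^5\eta^4.\tag{S8}
$$

*Exponential moment.* Let $\mathcal G_k$ be generated by all $V_i$ and all $U_{j,i}$ with $j\le k$. Put
$$
p_k(y)=\mathbb P(Ty\in S\mid\mathcal G_k),\qquad Z_k=\int_Q|\psi|p_k.
$$
Then $(Z_k)$ is a martingale with $Z_{k_*}=Z$.

Let $k<k_*$. Given all variables except a suitable $U_{k+1,i}$, the point $Ty$ is uniform on a square of side $\varepsilon\ell_{k+1}^2/k_*$. So (3) gives $p_k\le\Lambda\eta k_*/(\varepsilon\ell_{k+1}^2)$. By (5), every square $W$ of side $\ell_k$ satisfies
$$
\int_W|\psi|p_k\le C\Lambda^3\eta^{3/2}=:\mu.\tag{S9}
$$
This also holds for $k=k_*$, since $p_{k_*}\le1$ and $\ell_{k_*}\le2\sqrt\eta$. The case $k=0$ gives $Z_0\le\mu$.

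For $k\ge1$, split $Z_k$ over the squares of the grid $\ell_k\mathbb Z^2$. Given $\mathcal G_{k-1}$, the value $p_k(y)$ depends only on those $U_{k,i}$ with $\beta(y/\ell_k-i)\ne0$. Grouping the squares by their indices modulo six gives 36 classes of conditionally independent terms. Each term lies in $[0,\mu]$ by (S9). Apply Hölder's inequality across classes, and use $\mathbb Ee^X\le e^{2\mathbb EX}$ for $0\le X\le1$. This gives
$$
\mathbb E(e^{\tau Z_k}\mid\mathcal G_{k-1})\le e^{2\tau Z_{k-1}}\qquad\text{whenever }0\le36\tau\mu\le1.
$$
Iterating from $\tau=2^{-k_*}/(36\mu)$ yields $\mathbb Ee^{\tau Z}\le e^{1/36}$. By (5), it follows that
$$
\mathbb E\exp\big(c\Lambda^{-4}\eta^{-3/2}|Y_Q|\big)\le C.\tag{S10}
$$

*Summation.* Unit squares farther than $4/\varepsilon$ apart in the maximum norm use disjoint sets of variables in (6). So the $Y_Q$ split into an absolute number $m_0$ of classes of independent variables. Put $X=m_0\theta Y_Q$. By (S8) and (S10),
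$$
\mathbb EX=0,\qquad\mathbb EX^2\le C\Lambda^{-7}\eta,\qquad\mathbb Ee^{c\Lambda^2|X|}\le C.
$$
As $\Lambda\ge\log(1/\eta)$, the last bound gives $\mathbb E(e^X\mathbf 1_{X>1})\le Ce^{-c\Lambda^2}\le\eta^2$ for small $\eta$. Since $e^x\le1+x+x^2+e^x\mathbf 1_{x>1}$, we obtain $\mathbb Ee^X\le1+C\Lambda^{-7}\eta$. Only $O(1/\eta)$ squares meet the support of $\psi$. Independence within classes and Hölder's inequality across them finish the proof. ∎

**Proof of Theorem 2.** Write $\rho=\underline\rho_n$. Fix a smooth $\chi$ with values in $[0,1]$, supported in $B_2$ and equal to one near $B_1$. With $T$ from (6), define
$$
g_T(x)=\chi(x)\,(H_T*J_\eta)(x/\sqrt\eta),\qquad f_T=\frac{f_n+\rho g_T}{1+\rho\int g_T}.
$$

*Membership.* By (7), the derivatives of $g_T$ of each fixed order $k\ge0$ are $O(\eta^{-3k/2})$, uniformly in $T$. Interpolation gives $\|g_T\|_s\le C\eta^{-3s/2}$. Choose $\eta$ by $\rho\eta^{-3s/2}=c_1$, with the constant $c_1$ small enough that $\rho\|g_T\|_s\le L/4$. The function $g_T$ is uniformly bounded, and $f_n\ge m$ on its support. So $f_T\in\mathcal F$ for large $n$.

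On $B_1$, Lemma 3 and the definition of $H_T$ give $\lambda_1[g_T]\ge2(1-\sigma)>1$. Hence
$$
\lambda_1[f_n+\rho g_T]\ge\lambda_2[f_n]+\rho\lambda_1[g_T]>0.
$$
Let $\Pi_n$ be the law of $f_T$.

*Divergence.* Let $\mathsf L_T$ be the likelihood ratio of a Poisson process with intensity $2n(f_n+\rho g_T)$ against one with intensity $2nf_n$. Write $\mathbb E_0$ for expectation under the latter. Let $T'$ be an independent copy of $T$. The exponential formula for Poisson processes gives
$$
\mathbb E_0(\mathsf L_T\mathsf L_{T'})=\exp\Big(2n\rho^2\int\frac{g_Tg_{T'}}{f_n}\Big)=\exp\Big(2n\rho^2\eta\int H_T\psi_{T'}\Big),
$$
where
$$
\psi_{T'}=J_\eta*\{\omega\,(H_{T'}*J_\eta)\},\qquad\omega(y)=(\chi^2/f_n)(\sqrt\eta\,y)\le1/m.
$$

By (3) and (4), $\int_{B(y,r)}\mathbf 1_S\circ T'\le C\Lambda\eta r$ for all $y$ and all $r\le1$. Such bounds are preserved by convolution with $J_\eta$. In view of (7), there is thus a constant $C_2$ such that $\psi_{T'}/C_2$ satisfies the hypotheses of Lemma 4 for every $T'$. Put $\theta=2C_2n\rho^2\eta$. Since $\log(1/\eta)\asymp\log n$ and $a>6a_0$, for large $n$ we have
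$$
\theta\eta^{3/2}=Cn\rho^{2+5/(3s)}=C\log^{-a}n\le\Lambda^{-6}.
$$
Apply Lemma 4 conditionally on $T'$. The $\chi^2$ divergence of the Poisson mixture from the reference process is then at most $\exp(C\Lambda^{-7})-1$, which tends to zero. So does the total variation distance.

*Fixed sample size.* From either process, select $n$ points uniformly without replacement, returning an arbitrary value if there are too few. This cannot increase total variation. The mean number of points is $2n(1+O(\rho))$, so the probability of having too few tends to zero, uniformly in $T$. Given enough points, the selection is an independent sample from the normalized intensity, which is $f_T$ or $f_n$. This proves the convergence. The power bound follows because $\Pi_n$ is supported in $\mathcal N$. ∎

**Proof of Corollary 2.** For the dome (8), the Hessian of $f_n*K_h$ equals $-\underline\rho_nI$ on $B_{1/2}$. The bound (S5) also holds for fixed $h$, and $\sqrt{\log n/n}=o(\underline\rho_n)$. So the stated event has probability tending to one under $f_n$. By Theorem 2, the same is true under the mixture. Choose $f_n'$ among the $f_T$ so that the event has probability at least its mixture average. ∎
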